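# DECENTRALIZED ATTAINMENT OF LOCAL CONSTRAINED MAXIMA UNDER INCREASING RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One divisible commodity is shared among $N$ plants whose production functions are privately known, continuously differentiable, and otherwise arbitrary. We give a process which, with $O(N\log(1/\varepsilon))$ numerical messages, either locates a local maximum of total output to within a fraction $\varepsilon$ of the stock or stops at an exact solution of the first-order conditions. Under a regularity condition, randomization gives the second outcome probability zero. For indivisible units under polymatroid supply constraints, another process finds an exact local maximum, using a number of bits polynomial in $N$ and in the logarithms of the quantities and marginal products. Finally, for any number of commodities and nondecreasing production functions, a strategy-proof rule that always meets the first-order conditions must select the global maximum, for almost every linear perturbation of the technologies.

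## I. Introduction

**I.1.** A stock $b>0$ of a primary commodity is to be divided among $N\ge2$ plants so as to maximize

$$F(x)=\sum_{n=1}^N f_n(x_n)\qquad\text{subject to}\qquad x\ge0,\quad \sum_{n=1}^N x_n=b. \tag{1}$$

The function $f_n$ is known only to the manager of plant $n$. When every $f_n$ is strictly concave, a custodian who holds the stock can bisect on its price, and each further digit of the price costs $O(N)$ messages. Under increasing returns there may be no price at which profit-maximizing managers demand exactly $b$.

**I.2.** Four groups of earlier results bear on this difficulty.

**A.** Arrow and Hurwicz [1, Theorems 2 and 3] gave up the global maximum in favor of a local one. Applied to (1) with a positive multiplier, their result says that a regular constrained maximum is, for all large $\eta$, part of a local saddle-point of

$$F(x)+y\Big[1-\Big(\sum_n x_n/b\Big)^{1+\eta}\Big]. \tag{2}$$

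Their aim was an adjustment process that works under increasing returns while each manager consults only his own technology and market aggregates ([1, III.3], [2]). The resulting gradient process must start near the solution, and the $\eta$ it needs depends on the curvatures there. Later procedures [3, 4, 5] do not need a nearby start. For arbitrary smooth technologies we know of no bound on their messages better than a power of $1/\varepsilon$.

**B.** The global maximum is expensive. Calsamiglia [6] showed that it cannot be verified with a finite-dimensional message space on all technologies with increasing returns. With indivisible units, the communication required grows linearly in the number of units (Nisan and Segal [7]).

**C.** Local maxima are in general expensive as well. For smooth functions of two variables, finding an approximate stationary point takes a power of $1/\varepsilon$ evaluations [8], and is complete for the class CLS [9]. With three plants, (1) is already a problem in two variables. Babichenko, Dobzinski and Nisan [10, Theorem 2.2] proved that two parties need $b^{\Omega(1)}$ bits to find a local maximum of the sum of their functions on a $b\times b\times2$ grid. This is the problem of two plants sharing three commodities.

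**D.** Fast methods are known for special shapes. They cover concave $f_n$, also under polymatroid constraints [11, 12, 13], and local maxima of (1) when all $f_n$ are convex [14] or all are quadratic [15]. For arbitrary shapes, the arguments used for congestion games [16, 17] give a number of steps polynomial in the number of units, not in its logarithm.

**I.3. Results.** The question left by [1] is whether retreating to a local maximum makes the problem easy to decentralize. We give three answers.

*Theorem 1.* For (1) it does. With arbitrary continuously differentiable $f_n$, each round of $O(N)$ messages either shrinks by a third a region containing a local maximum, or ends at an exact solution of the first-order conditions. The process needs no starting guess and no bound on curvature. Under a regularity condition it converges with probability one to a local maximum.

*Theorem 2.* With indivisible units, an exact local maximum can be found with polylogarithmic communication under any polymatroid constraint. For piecewise polynomial data the method runs in polynomial time. By C, some restriction on the way plants share commodities is necessary.

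*Theorem 3.* The retreat is not available if managers must have a dominant strategy to tell the truth. For any number of plants and commodities, and nondecreasing smooth technologies, a strategy-proof rule that always meets the first-order conditions selects the global maximum. This holds apart from a null set of linear perturbations, and without exception for two plants.

**I.4. Decentralization.** By a *process* we mean an exchange of messages between the custodian and the managers. A manager's messages depend only on his own $f_n$ and on what he has been told. The custodian knows only the supply constraints and the messages. As in [6, 7, 10], private calculation is not counted as communication.

## II. Floors in Place of Curvature

**II.1.** The exponent in (2) repairs the curvature of the problem near a solution. We leave the curvature alone and guarantee each plant a minimum allotment, called its *floor*. The floors are raised in such a way that none of them is binding at a solution of the restricted problem. Section II.3 does this for a divisible commodity, and II.4 gives a discrete counterpart. Incentives are treated in II.5.

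### II.2. Notation

We write $g_n=f_n'$ for the marginal product and $e_n$ for the $n$-th unit vector. Local maxima need not be strict.

(N.1) For $l\ge0$, the *unallotted stock* is $\sigma(l)=b-\sum_n l_n$. When it is positive, $T(l)=\{x:\ x\ge l,\ \sum_n x_n=b\}$.

(N.2) A point $x\in T(l)$ is a *marginal point of $T(l)$*, with *price* $y$, if $g_n(x_n)\le y$ for all $n$, with equality whenever $x_n>l_n$. These are the first-order conditions for a maximum of $F$ on $T(l)$.

(N.3) A vector $l'\ge l$ is *safe over $l$* if $\sigma(l')>0$ and every marginal point $x$ of $T(l')$ has $x_n>l'_n$ for each $n$ with $l'_n>l_n$.

### II.3. A Divisible Commodity

#### II.3.1. Lemma 1

*If $l'$ is safe over $l$, every marginal point of $T(l')$ is a marginal point of $T(l)$. Safety is transitive. If $l$ is safe over $0$, then $T(l)$ contains a local maximum of (1).*

*Proof.* At a marginal point of $T(l')$, the inequalities $x_n>l_n$ and $x_n>l'_n$ are equivalent. This gives the first assertion. Applying the equivalence twice gives the second. A maximizer of $F$ on $T(l)$ is a marginal point of $T(l)$. If $l$ is safe over $0$, it satisfies strictly every bound $x_n\ge l_n$ with $l_n>0$. It is therefore a local maximum of (1). ∎

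#### II.3.2. One Round of the Process

Let $l$ be the current floor. Measure each plant's input from $l_n$, so that within the round the floor is $0$ and the stock is $\sigma=\sigma(l)$. The custodian chooses $\theta\in[\frac12,\frac23]$ and announces the *ceiling* $c=\theta\sigma$.

*Step 1: a trial price.* Let $J$ be the least integer with $2^J\ge3N$. For $j=0,\dots,J$ put

$$s_j=2^{-j}c,\qquad M_{nj}=\max\{g_n(t):\ s_j\le t\le c\}.$$

Let $d_n(y)$ be the largest $s_j$ with $M_{nj}\ge y$, and $d_n^+(y)$ the largest with $M_{nj}>y$. Either is $0$ if there is no such $s_j$. Their sums over $n$ are $D(y)$ and $D^+(y)$. The custodian finds and announces the largest $y$ with $D(y)\ge\sigma/3$. This $y$ is one of the $M_{nj}$, and

$$D^+(y)<\sigma/3\le D(y). \tag{3}$$

Appendix 1 shows that fewer than $9N$ of the $M_{nj}$ need be reported.

*Step 2: a bid for the larger part.* Manager $n$ reports

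$$a_n=\sup\{t\in[0,c]:\ g_n(t)>y\},$$

with $a_n=0$ if the set is empty. The custodian announces $v=\sigma-\sum_n a_n$, which is shown below to be positive. Suppose that some manager $k$ can name a quantity $p$ with

$$c<p<a_k+v,\qquad g_k(p)>y. \tag{4}$$

Then one such bid is accepted, the new floor is $pe_k$, and the round ends.

*Step 3: allotment in turn.* Otherwise the managers are called one at a time. Let $v'$ be the amount still free, initially $v$. Manager $n$ takes as $z_n$ the largest $t\in[a_n,a_n+v']$ with $g_n(t)=y$, or $z_n=a_n$ if there is none. Then $v'$ is reduced by $z_n-a_n$. If a positive amount remains after the last manager, the new floor is $z$. If nothing remains, the process *stops* at $z$.

#### II.3.3. A Regularity Condition

The following condition is used only to exclude stopping and to identify the limit.

**(R)** $T(0)$ has finitely many marginal points. If $y$ is the price of one of them, each $g_n$ takes the value $y$ at only finitely many points of $[0,b]$, and none of these is an interior local maximum of $g_n$.

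#### II.3.4. Theorem 1

*Let $f_1,\dots,f_N$ be continuously differentiable on $[0,b]$. Start the process at $l=0$, with any choices of $\theta$ in $[\frac12,\frac23]$.*

*(a) Each round transmits $O(N)$ real numbers, the implied constant being absolute.*

*(b) If the process stops, it does so at an exact marginal point of $T(0)$. If it has not stopped after $r$ rounds, the floor $l$ satisfies $\sigma(l)\le(2/3)^rb$, and $T(l)$ contains a local maximum of (1).*

*(c) Suppose that (R) holds and the successive $\theta$ are independent and uniform on $[\frac12,\frac23]$. With probability one the process never stops, and there is a local maximum $\bar x$ of (1) such that, after each round $r$,*

$$l\le\bar x,\qquad \sum_n(\bar x_n-l_n)\le(2/3)^r\,b.$$

#### II.3.5. Proof of Theorem 1

Part (a) follows from the description and Appendix 1. For (b), Lemma 1 reduces the task to two claims about a single round. A stop occurs at a marginal point of the current region. Otherwise the new floor is safe over the old one and leaves at most $2\sigma/3$ unallotted.

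**A. The amount $v$ is positive.** Since $s_0\ge\sigma/2$, (3) shows that no plant has $M_{n0}>y$. If $d_n^+(y)=s_j$, then $j\ge1$ and $M_{n,j-1}\le y$, so $a_n\le2s_j$. If $d_n^+(y)=0$, then $a_n\le s_J$. Hence

$$\sum_n a_n\le2D^+(y)+Ns_J<\frac{2\sigma}3+\frac{2\sigma}9<\sigma.$$

**B. First case: a bid is accepted.** The stock left is $\sigma-p$. By (4) it is positive, and it is less than $\sigma/2\le c$.

Suppose that a marginal point $x$ of the new region has $x_k=p$. Its price is at least $g_k(p)>y$. Every other plant with $x_n>0$ therefore has $g_n(x_n)>y$. It also has $x_n\le\sigma-p<c$, and so $x_n\le a_n$. Then

$$\sigma=\sum_n x_n\le p+\sum_{n\ne k}a_n<v+\sum_n a_n=\sigma,$$

which is impossible. The new floor is safe.

**C. Second case: there is no bid.** We have $g_n\le y$ on $(a_n,c]$ by the definition of $a_n$, and on $(c,a_n+v)$ because (4) fails. By continuity,

$$g_n\le y\quad\text{on }[a_n,a_n+v].$$

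If $a_n>0$, continuity also gives $g_n(a_n)\ge y$, so that $g_n(a_n)=y$. Consequently

$$g_n(z_n)\le y,\qquad\text{with equality if }z_n>0. \tag{5}$$

If nothing remains after Step 3, (5) says that $z$ is a marginal point with price $y$.

Suppose instead that $\sigma'>0$ remains. The interval offered to manager $n$ extended at least to $z_n+\sigma'$. He took the last point of it at which $g_n=y$, if there was one. Thus

$$g_n(t)<y\qquad\text{for }z_n<t\le z_n+\sigma'. \tag{6}$$

Let $x$ be a marginal point of the new region. Some plant has $x_m>z_m$, so by (6) the price of $x$ is less than $y$. By (5), no plant with $z_n>0$ can then have $x_n=z_n$. The floor $z$ is safe.

It remains to bound $\sigma'$. If $z_n\ge d_n(y)$ for every $n$, then $\sigma'\le2\sigma/3$ by (3). If $z_n<d_n(y)$ for some $n$, there is a $t\in(z_n,c]$ with $g_n(t)\ge y$. By (6), $t>z_n+\sigma'$, and so $\sigma'<c\le2\sigma/3$. This proves (b).

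**D. Proof of (c).** If a round stops, its trial price $y=M_{nj}$ is the price of a marginal point of $T(0)$. By (R), the maximum defining $M_{nj}$ is not attained in the interior of its interval. In the original coordinates, therefore, $g_n(l_n+2^{-i}\theta\sigma)=y$ for $i=0$ or $i=j$. Given the earlier rounds, (R) allows this for only finitely many $\theta$. Stopping thus has probability zero.

The regions $T(l)$ then decrease to a single point $\bar x$. Each contains a local maximum of (1), and by (R) there are only finitely many local maxima. Hence $\bar x$ is one of them, and the stated bounds follow from $\bar x\in T(l)$. ∎

*Note.* Let the $f_n$ be polynomials of degree at least two. For all but finitely many $b>0$, (R) holds and every local maximum is regular in the sense of [1] (Appendix 2). The process then converges geometrically, from the zero floor, to one of the maxima to which the saddle-point theorem of [1] applies.

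### II.4. Indivisible Units and General Supply Constraints

#### II.4.1. Notation

Let $b$ be a positive integer. Let $P\subseteq\{0,\dots,b\}^N$ be a nonempty set of feasible allocations, known to the custodian. We assume that $P$ is *down-closed*: with any point it contains all smaller nonnegative integer vectors.

(N.4) The $j$-th *unit* of plant $n$ is the pair $(n,j)$, $1\le j\le b$. Its *gain* is $\delta_n(j)=f_n(j)-f_n(j-1)$. Gains are arbitrary integers of absolute value at most $H$, where $H\ge1$ is known. Put $L=\log_2(2NbH)$.

(N.5) The *rank* of a unit is $r(n,j)=Nb(\delta_n(j)+H)+b(n-1)+j$. Ranks are distinct integers between $1$ and $R=Nb(2H+1)$. A larger gain has a larger rank.

(N.6) For $z\in P$, let $u_n(z)$ be the largest value to which $z_n$ alone can be raised without leaving $P$. The unit $(n,j)$ is *open at $z$* if $z_n<j\le u_n(z)$.

(N.7) The point $z\in P$ is *stable* if, whenever $z_m>0$ and $n\ne m$, every unit of plant $n$ that is open at $z-e_m$ has rank less than $r(m,z_m)$.

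The set $P$ is a *polymatroid* if it is defined by the inequalities $\sum_{n\in S}x_n\le\rho(S)$, where $\rho$ is an integer-valued, nondecreasing, submodular set function with $\rho(\emptyset)=0$. Its *base polytope* consists of the real vectors $x\ge0$ satisfying these inequalities, with equality for the set of all plants. Examples are a single stock with plant capacities, nested quotas, interchangeable stocks each accessible to only some plants, and delivery from a source through a capacitated network.

#### II.4.2. Theorem 2

*(a) For every down-closed $P$ there is a deterministic process which transmits $O(N^3L^3)$ bits and finds a maximal element $x$ of $P$ such that*

$$F(x-e_m+e_n)\le F(x)\qquad\text{whenever }x-e_m+e_n\in P. \tag{7}$$

*(b) If $P$ is a polymatroid and each $f_n$ is extended linearly between integers, then $x$ is a local maximum of $F$ on the base polytope.*

*(c) Suppose that membership in $P$ can be tested in polynomial time. Suppose also that each $\delta_n$ is given on a list of intervals by polynomials, with all coefficients listed and all numbers in binary. Then $x$ is computed in polynomial time.*

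#### II.4.3. Proof of Theorem 2

A stable point with no open unit is maximal and satisfies (7). The origin is stable. We shall pass from it to a stable point with no open unit.

**A. An elementary step.** Since $P$ is down-closed,

$$\text{if }z\le z'\in P,\text{ every unit open at }z'\text{ is open at }z. \tag{8}$$

Let $z$ be stable, and let $(k,j)$ be its open unit of highest rank. An *elementary step* raises $z_k$ to $j$, giving $z'$. The classical greedy rule [12] compares only the next unit of each plant. Here a plant may pass over any number of poor units to reach a good one.

By (8), all units open at $z'$ have rank less than $r(k,j)$. Moreover $z'$ is stable:

- If $m\ne k$, then $z-e_m\le z'-e_m$, so the condition in (N.7) is inherited from $z$.
- If $m=k$, then $z\le z'-e_k$. A unit of another plant that is open at $z'-e_k$ is open at $z$, and so has rank less than $r(k,j)$.

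Elementary steps alone might take time proportional to $b$. We therefore guess the outcome of a long run of them and use bisection to find a place where the guess fails.

**B. A phase.** Let $z$ be stable, with some unit open. Put $w_n=u_n(z)-z_n$, and call $(n,j)$ *near* if $z_n<j\le z_n+w_n/2$.

For an integer $\tau$, let $z_n(\tau)$ be the largest $j$ for which $(n,j)$ is near and has rank at least $\tau$. If there is none, put $z_n(\tau)=z_n$. Manager $n$ can compute this number alone.

Call $\tau$ *good* if $z(\tau)$ belongs to $P$, is stable, and has no open unit of rank $\tau$ or more. The value $R+1$ is good. If $1$ is good, $z(1)$ is the required point.

Otherwise bisection finds a $\tau$ which is not good while $\tau+1$ is good. This does not require the good values to form an interval. Write $z'=z(\tau+1)$. There must be a unit $(k,j)$ of rank $\tau$ with at least one of the following properties:

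(i) it is near, and $j>z'_k$;

(ii) it is open at $z'$.

For otherwise $z(\tau)=z'$, and $\tau$ would be good.

The unit cannot have both properties. If it did, it would be the open unit of highest rank at $z'$, and $z(\tau)$ would result from $z'$ by an elementary step. By A, $\tau$ would be good. Two cases remain.

*First case: (i) holds and (ii) fails.* Then $u_k(z')<j\le z_k+w_k/2$. The phase ends at the stable point $z'$.

*Second case: (ii) holds and (i) fails.* Then $j>z'_k$ and the unit is not near, so $j>z_k+w_k/2$. It is the open unit of highest rank at $z'$. The phase ends with the elementary step from $z'$, which gives a stable point.

In both cases $w_k$ was positive and falls to less than half its value. By (8), no $w_n$ increases. There are therefore $O(NL)$ phases.

**C. Communication.** A phase tests $O(L)$ values of $\tau$. In a test, each manager reports $z_n(\tau)$ and, if it is positive, the rank of that unit. If $z(\tau)\in P$, the custodian sends manager $n$ the limits $u_n(z(\tau))$ and $u_n(z(\tau)-e_m)$, for the $m\ne n$ with $z_m(\tau)>0$. The manager returns his highest rank in each of the corresponding intervals.

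These $O(N^2)$ numbers, of $O(L)$ bits each, decide whether $\tau$ is good. The total is $O(N^3L^3)$ bits, which proves (a).

**D. Proof of (b).** Call $S$ *tight* if $\sum_{n\in S}x_n=\rho(S)$. Tight sets are closed under union and intersection, and the set of all plants is tight because $x$ is maximal [23, Chapter 44]. Let $S_n$ be the smallest tight set containing $n$.

Take $m\in S_n$ with $m\ne n$. Then $x_m\ge1$, since otherwise $S_n\setminus\{m\}$ would be tight. Every set containing $n$ but not $m$ has slack at least one. Hence $x-e_m+e_n\in P$, and (7) gives $\delta_n(x_n+1)\le\delta_m(x_m)$.

Let $x+\xi$ lie in the base polytope, with all $|\xi_n|\le1$. For any set $A$ of indices with $\xi_n>0$, the set $S=\bigcup_{n\in A}S_n$ is tight. The sum of $\xi$ over $S$ is therefore nonpositive, and

$$\sum_{n\in A}\xi_n\le\sum_{m\in S,\ \xi_m<0}|\xi_m|.$$

This is the feasibility condition for a transportation problem, whose total supply and demand agree because $\sum_n\xi_n=0$. So there are $\lambda_{nm}\ge0$, vanishing unless $\xi_n>0>\xi_m$ and $m\in S_n$, with row sums $\xi_n$ and column sums $|\xi_m|$. It follows that

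$$F(x+\xi)-F(x)=\sum_{n,m}\lambda_{nm}\big[\delta_n(x_n+1)-\delta_m(x_m)\big]\le0.$$

**E. Proof of (c).** The custodian finds the limits $u_n$ by bisection with the membership test. A manager needs only the highest rank in an interval, and the last unit in an interval whose rank reaches a given value. His ranks are piecewise polynomial in $j$, so both are found in polynomial time by isolating the real roots of polynomials in one variable. Finally, $L$ is polynomial in the length of the data. ∎

*Note.* Theorem 2 also applies to divisible inputs under a polymatroid constraint when the $g_n$ have Lipschitz constant $K$. Divide each unit into $q$ parts, and use as gains the values of $g_n/\varepsilon$ at the division points, rounded to integers. At the allocation found, no feasible transfer between two plants raises $F$ at a rate above $\varepsilon+K/q$. The number of bits is polynomial in $N$, $\log q$, $\log(1/\varepsilon)$ and the logarithms of bounds on the quantities and marginal products.

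### II.5. Incentives

#### II.5.1. Definitions

Let there now be $M\ge1$ divisible commodities, with strictly positive stock vector $b$. Each plant receives a bundle $x_n$ in the box $Z=[0,b]$, and $\sum_n x_n=b$. Let $\mathcal F$ be the class of nondecreasing, continuously differentiable functions on $Z$.

A *rule* $\chi$ assigns an allocation to each profile $f\in\mathcal F^N$. It is *marginal* if for each $f$ there is a price vector $y$ such that $x=\chi(f)$ satisfies $\nabla f_n(x_n)\le y$, with equality in every coordinate in which $x_n$ is positive. Any rule that selects local maxima is marginal.

The rule is *strategy-proof* if there are payments $t_n(f)$ such that, for all $n$, $f$ and $\varphi\in\mathcal F$,

$$f_n(\chi_n(f))-t_n(f)\ \ge\ f_n(\chi_n(\varphi,f_{-n}))-t_n(\varphi,f_{-n}).$$

No continuity, budget balance or participation condition is imposed. For $c=(c_1,\dots,c_N)\in\mathbb R_+^{NM}$, write $f^c$ for the profile with $f^c_n(z)=f_n(z)+c_n\cdot z$.

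#### II.5.2. Theorem 3

*Let $\chi$ be marginal and strategy-proof. For every $f\in\mathcal F^N$ and Lebesgue-almost every $c\in\mathbb R_+^{NM}$, the allocation $\chi(f^c)$ is a global maximum for the profile $f^c$. If $N=2$, then $\chi(f)$ is a global maximum for every $f$.*

Roberts' theorem [20] needs an unrestricted domain of preferences and does not apply to private goods. Related characterizations for two agents sharing a fixed stock are in [21, 22]. Part B of the proof adapts the envelope argument of Holmström [19]. The new step is the induction on the number of nonconcave plants.

#### II.5.3. Proof of Theorem 3

**A. Variations of the profile.** Let $\mathcal C$ consist of the functions $\sum_m\varphi_m(z_m)$, where each $\varphi_m$ is a polynomial with rational coefficients and $\varphi_m'>0>\varphi_m''$ on $[0,b_m]$. This class is countable and is closed under convex combinations with rational weights. Its uniform closure contains the functions

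$$\varphi_{a,K}(z)=-K\sum_m\max(a_m-z_m,0),\qquad a\in Z,\ K>0.$$

To see this, take Bernstein polynomials, add a small strictly increasing and strictly concave quadratic, and round the coefficients.

A *variation* of $f^c$ retains the functions of a set $S$ of plants and replaces the others by members of $\mathcal C$. For a given $S$ and given replacements, maximal output is a convex function of $(c_n)_{n\in S}$. Wherever it is differentiable, and hence almost everywhere, all maximizers give the same bundles to the plants in $S$. Strict concavity then determines the remaining bundles.

There are countably many variations. We may therefore fix $c$, outside a null set, so that each has a unique global maximum.

We prove by induction on the size of $S$ that $\chi$ selects this maximum. Let $\psi$ be a variation with retained set $S$ and maximum $x^*$, and put $x=\chi(\psi)$. It suffices to show that $x_n=x_n^*$ for $n\in S$. The other plants then share the same remainder as in $x^*$. They are concave and satisfy the first-order conditions with a common price, so they share it optimally. This also settles the case of empty $S$.

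**B. The terms offered to one manager.** Fix $n\in S$ and hold $\psi_{-n}$ fixed. Let $V(z)$ be the largest output the other plants can obtain from $b-z$. The function $V$ is continuous and nonincreasing.

Let $\Gamma$ be the set of pairs $(z,t)$, bundle and payment, that manager $n$ can obtain by some report. For continuous $\varphi$ put

$$U(\varphi)=\sup_{(z,t)\in\Gamma}[\varphi(z)-t],\qquad W(\varphi)=\max_{z\in Z}[\varphi(z)+V(z)].$$

Strategy-proofness makes $U$ finite on $\mathcal F$, so $-t$ is bounded above on $\Gamma$. Both functionals are therefore finite, convex and continuous in the uniform norm.

If $\varphi\in\mathcal C$, the profile $(\varphi,\psi_{-n})$ is a variation retaining fewer plants. By strategy-proofness and the induction hypothesis, $U(\varphi)$ and $W(\varphi)$ are attained at the same bundle.

Along a segment joining two members of $\mathcal C$, the functionals are thus convex functions of one variable with a common subgradient at every rational parameter in $(0,1)$. Their derivatives agree wherever both exist, so their difference is constant. Hence there is a number $\kappa$ such that

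$$U=W+\kappa\qquad\text{on }\mathcal C\text{ and on its uniform closure}. \tag{9}$$

**C. Extension to the nonconcave report.** Since $V$ is continuous and nonincreasing, $W(\varphi_{a,K})$ decreases to $V(a)$ as $K\to\infty$. For $(z,t)\in\Gamma$ we have $-t\le U(\varphi_{z,K})$, and so (9) gives

$$-t\le V(z)+\kappa. \tag{10}$$

Next take $a=x_n^*$. By (9) there are $(z^K,t^K)\in\Gamma$ with

$$\varphi_{a,K}(z^K)-t^K\ge V(a)+\kappa-1/K.$$

Since $-t^K$ is bounded above, every limit point of $z^K$ is at least $a$ in each coordinate. Also $\varphi_{a,K}\le0$, and $\psi_n$ is continuous and nondecreasing. Therefore

$$U(\psi_n)\ge\psi_n(a)+V(a)+\kappa=W(\psi_n)+\kappa. \tag{11}$$

The truthful report attains $U(\psi_n)$. Combining this with (10) and (11),

$$\psi_n(x_n)+V(x_n)+\kappa\ \ge\ U(\psi_n)\ \ge\ W(\psi_n)+\kappa.$$

Thus $x_n$ is plant $n$'s bundle in some global maximum. By uniqueness, $x_n=x_n^*$. This completes the induction, whose last case is $f^c$ itself.

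When $N=2$, one plant's bundle determines the allocation. The same induction then shows that $\chi$ selects some global maximum, without any appeal to uniqueness. We may therefore take $c=0$. ∎

*Note.* For $N=3$ the exceptional set is needed. Let $M=1$ and use the pivot mechanism, except that when plants 2 and 3 both report $z^2$, plant 1 receives everything and nobody pays. The rule is marginal. It is strategy-proof because plant 1 cannot affect the exception, while plants 2 and 3 each have zero surplus under the pivot mechanism at such a profile. It is not optimal at that profile when $f_1=0$.

## III. Game-Theoretical and Economic Interpretation

### III.1. The Source of the Speed

A gradient process asks a manager for his marginal product at his present scale. Our processes ask him about a range of scales: how high his marginal product can rise there, or where it last reaches a given level. The answer is still one number, and it uses only knowledge that [1] already attributes to him.

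Only the ordering of marginal products matters. Applying one increasing continuous transformation to all of them leaves the floors of Theorem 1 unchanged. This is why no counterpart of $\eta$ appears.

### III.2. Game Interpretation

Consider groups of identical players. Each member of group $i$ chooses a base of a matroid on $N$ facilities, with rank function $\rho_i$; choosing one facility from a permitted list is the simplest case. The group has $p_i$ members. Each user of facility $n$ pays $C_n(x_n)$, where $x_n$ is the number of its users. The costs may rise and fall in any manner.

The possible load vectors are the maximal elements of the polymatroid with $\rho=\sum_i p_i\rho_i$ [23]. Apply Theorem 2 with $\delta_n=-C_n$. A player who can lower his cost can do so by exchanging one facility, and (7) excludes this. Every strategy profile with load $x$ is therefore a pure Nash equilibrium.

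Membership in a polymatroid can be tested in polynomial time from its rank function [23]. For piecewise polynomial costs, an equilibrium load vector is thus computable in polynomial time even when the $p_i$ are written in binary. The methods of [16, 17] are polynomial in the number of players, and those of [18] require monotone costs.

### III.3. Economic Interpretation; Limits of the Results

In Theorem 1 the trial price disposes of part of the stock, and the ceiling keeps any one plant from dominating that sale. A plant that would be more productive at a large scale is heard separately, through the bid (4). In the limit the marginal products of all active plants are equal. If managers follow the rules, each further digit of accuracy costs $O(N)$ messages, just as under price bisection with decreasing returns.

Theorem 3 marks the limit of this conclusion. No system of payments can make truthful reporting dominant for a marginal rule unless the rule solves the global problem, in the almost-everywhere sense stated. With two plants it must solve that problem always, and it meets the informational difficulties of I.2.B.

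Theorems 1 and 2 do not bound the loss from reaching a local rather than a global maximum, and they do not cover the general constraints of [1]. We also leave open whether their speed is possible when a manager can only evaluate his marginal product at individual points.

## Appendix 1. Finding the Trial Price

The selection below is in the spirit of Frederickson and Johnson [11]. Reports are collected in stages $j=J,J-1,\dots,0$. At stage $J$, every manager reports $M_{nJ}$.

After stage $j$, compute $D$ and $D^+$ from the reports received so far. Let $y_j$ be the largest level at which the computed $D$ is at least $\sigma/3$, or $-\infty$ if there is none. These levels do not decrease from one stage to the next. At stage $j-1$, only managers who have just reported a value above $y_j$ are asked for $M_{n,j-1}$.

Each such manager contributes $s_j$ to the computed $D^+(y_j)$, which is less than $\sigma/3$. There are therefore fewer than $\sigma/(3s_j)\le\frac23\,2^j$ of them. Since $2^J<6N$, the number of reports is less than $N+\frac43\,2^J<9N$.

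The final level $y_0$ is finite. Indeed, if $y_1=-\infty$, everyone reports at stage $0$, and $s_0>\sigma/3$. Because $M_{n,j-1}\le M_{nj}$, every unreported value is at most $y_0$. The computed $D^+(y_0)$ is thus the true one, while the true $D(y_0)$ is at least the computed one. Hence $y_0$ satisfies (3), which determines it uniquely.

## Appendix 2. Polynomial Technologies

Let each $f_n$ be a polynomial of degree at least two. Let $Y$ be the finite set consisting of $0$, the numbers $g_n(0)$, and the critical values of the $g_n$. Each level is taken finitely often by each $g_n$. So only finitely many stocks $b$ admit a marginal point with price in $Y$, and we exclude them.

On each interval of the complement of $Y$, the positive solutions of $g_n(t)=y$ are finitely many smooth semialgebraic functions of $y$. Choosing one of these, or zero, for each plant gives finitely many totals $B(y)$. Each total has finitely many critical values and takes any other value finitely often. Exclude those critical values as well.

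For the remaining $b$, condition (R) holds. At each marginal point the price is nonzero, every idle plant has $g_n(0)<y$, and

$$B'(y)=\sum_{n:\,x_n>0}\frac1{f_n''(x_n)}\ne0.$$

The last condition makes the Hessian of $F$ nondegenerate on the reallocations among active plants. At a local maximum it is therefore negative definite on them. The single constraint has nonzero gradient in the active variables, so all three regularity conditions of [1] hold.
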